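\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\Tr{\operatorname{Tr}}
\def\diag{\operatorname{diag}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\bE{\mathbf{E}}
\def\cZ{\mathcal{Z}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\def\cA{\mathcal{A}}
\def\eps{\epsilon}

\begin{document}

\title{Direct Coupling Coherent Quantum Observers: a Critical Back-action Penalty, and Thermal Plants with No Optimal Observer of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the limits of performance in the discounted coherent quantum filtering problem of Vladimirov and Petersen. The observers are linear and time invariant, and their order, output matrix and initial state are free. For any oscillator plant with a positive definite energy matrix, we bound the covariance back-action and the reduction in estimation error by the mean square of the coupling force, with constants independent of the observer. Hence there is a finite critical penalty $\lambda_*$ above which no observer improves on the zero estimate. For a one-mode thermal plant with quadrature variance $\sigma$ and normalised isotropic weights, we prove that $\frac{16}{3}\sigma^2-\frac89\leqslant\lambda_*\leqslant\frac{16}{3}\sigma^2$. This shows that the leading constant of the general error bound is best possible. If the mean number of quanta of this plant exceeds $\frac14$, then for every positive penalty below $\lambda_*$, the best cost at each finite order is strictly greater than the infimum over all orders. Thus, for such plants, either the zero estimate is optimal or no finite order suffices. The constructions use indefinite energy matrices, which the filtering problem admits.
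\end{abstract}

\section{Introduction}

In classical linear filtering, an optimal estimator can be found among systems of the same order as the plant. Coherent quantum filters and controllers \cite{MJ,NJP} have to preserve commutation relations, and this constraint invalidates the classical derivation. A simple setting in which its effect can be studied is that of direct coupling observers, introduced by Petersen \cite{P14} and developed in \cite{P17,PH}. Here the plant and the observer interact through a quadratic Hamiltonian and make up a closed quantum harmonic oscillator.

Vladimirov and Petersen \cite{VP16,VP18} posed a coherent quantum filtering (CQF) problem for such observers. Its cost is the discounted mean square of the estimation error plus $\lambda$ times that of the force which the observer exerts on the plant. In \cite{VP18}, they bound the change in the plant covariances to first order in the root mean square force. Under a small-gain condition, they give further bounds, including a lower bound for the error, which depend on the observer. They also derive necessary conditions of optimality at a fixed order and develop them for observers of the plant order. These results leave open how much the best observer can gain, and whether any particular order is enough.

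We address both questions for linear time-invariant observers whose order, output matrix and initial state can be chosen freely. For any plant with a positive definite energy matrix, the back-action and the error reduction turn out to be of \emph{second} order in the root mean square force, uniformly over the observers. Consequently, no observer improves on the zero estimate once $\lambda$ reaches a finite value $\lambda_*$. For a one-mode thermal plant with normalised isotropic weights, we locate $\lambda_*$ in an interval of length $\frac89$ at every temperature. The lower end of the interval comes from a two-mode observer which is unstable at half of the limiting admissible rate. Our main result concerns the same plant with more than $\frac14$ of a quantum on average. For all $0<\lambda<\lambda_*$, observers of any bounded order stay a positive distance from the optimal cost. Hence no solution of the fixed-order optimality equations is optimal across orders. The results extend to several thermal modes with weights that are isotropic in each mode.

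That commutation relations force noise on a linear detector is well known \cite{BK,CDGMS}; see \cite{K26} for nonstationary detectors and \cite{SDD} for a classical thermal analogue. A threshold of a different kind, between two regimes of stationary force sensing, appears in \cite{KZ}. Our lower bounds rest on the same uncertainty principle. The additional step, specific to discounting, is to evaluate a commutator with lag $t$ at the instants $t/2$ and $3t/2$. Optimal controllers of infinite order are known in mixed $H_2/H_\infty$ control \cite{M94}. Testing optimality by appending decoupled states and computing a second variation is used for classical LQG control in \cite{ZT}. We combine that device with a coupling suggested by the Schur algorithm of interpolation theory, and we append a copy of the supposedly optimal system itself. Our observers contain negative-mass modes, as in \cite{TC}.

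The material is arranged in the following way. Section~\ref{sec:prob} states the problem. Section~\ref{sec:gen} obtains the bounds for general plants. Section~\ref{sec:ker} reduces the thermal case to a convex problem for commutator kernels. Section~\ref{sec:enl} computes the effect of adding modes to an observer. Section~\ref{sec:crit} locates the critical penalty, and Section~\ref{sec:inf} proves the absence of finite-order optima. Section~\ref{sec:conc} lists what remains open.

\section{Directly coupled observers of arbitrary order}\label{sec:prob}

We use the model of \cite[Sections 4 and 6]{VP18}. The plant and the observer have vectors $X$ and $\xi$ of self-adjoint variables, of even dimensions $n$ and $\nu$. The combined vector $\cX=[X^\rT\ \xi^\rT]^\rT$ satisfies $[\cX,\cX^\rT]=2i\Theta$, where $\Theta=\diag(\Theta_1,\Theta_2)$ is real, antisymmetric and nonsingular. The Hamiltonian $\frac12\cX^\rT R\cX$, with $R$ real symmetric, gives
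\[
 \dot\cX=\cA\cX,\qquad \cA:=2\Theta R,\qquad
 R=\begin{bmatrix}K&L\\ L^\rT&M\end{bmatrix}.
\]
It is assumed throughout that $K\succ0$. The plant equation is
\begin{equation}\label{plant}
 \dot X=AX+B\eta,\qquad A:=2\Theta_1K,\qquad B:=2\Theta_1,\qquad \eta:=L\xi .
\end{equation}
The initial second moments are
\begin{equation}\label{init}
 \bE(\cX_0\cX_0^\rT)=\diag(\Sigma_1,\Sigma_2)+i\Theta\succcurlyeq0 .
\end{equation}
For a horizon $\tau>0$, put
\[
 \bE_\tau\varphi:=\frac1\tau\int_0^\infty\re^{-t/\tau}\bE\varphi(t)\,\rd t,
 \qquad \|\zeta\|_\tau^2:=\bE_\tau(\zeta^\rT\zeta).
\]
All observers are assumed \emph{$\tau$-admissible}, which means that the spectrum of $\cA$ lies in the strip $|\Re z|<\frac1{2\tau}$. The matrix $R$ need not be definite. The CQF cost is
\begin{equation}\label{cost}
 \cZ:=\|E\|_\tau^2+\lambda\bE_\tau(\eta^\rT\Pi\eta),\qquad E:=S_1X-S_2\xi,
\end{equation}
where $S_1$, $\Pi\succ0$ and $\lambda>0$ are given. We write $\cP_{11}:=\Re\bE_\tau(XX^\rT)$, and
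\[
 P_1:=\frac1\tau\int_0^\infty\re^{-t/\tau}\re^{tA}\Sigma_1\re^{tA^\rT}\rd t
\]
for its value when $L=0$.

In \cite{VP18}, only $L$ and $M$ are varied. We let $\Theta_2$, $\Sigma_2$ and $S_2$ vary too, so that our lower bounds hold for every choice of them. Let $\cZ_\nu$ be the infimum of (\ref{cost}) over observers of order at most $\nu$, and let $\cZ_\infty:=\inf_\nu\cZ_\nu$. In particular,
\[
 \cZ_0=\Tr(S_1P_1S_1^\rT)
\]
is the cost of the zero estimate, with no observer attached. The \emph{critical penalty} is
\[
 \lambda_*:=\inf\{\lambda>0:\ \cZ_\infty=\cZ_0\}.
\]
The cost of each observer is affine and nondecreasing in $\lambda$. Hence $\cZ_\infty=\cZ_0$ for $\lambda\geqslant\lambda_*$, and $\cZ_\infty<\cZ_0$ for $\lambda<\lambda_*$.

\section{Uniform bounds for back-action and estimation error}\label{sec:gen}

Let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ be the trace and operator norms. The off-diagonal block of a positive semi-definite matrix $(Z_{jk})_{j,k=1,2}$ is $Z_{11}^{1/2}UZ_{22}^{1/2}$ for a contraction $U$. Therefore
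\begin{equation}\label{block}
 \max(\|\Re Z_{12}\|_1,\|\Im Z_{12}\|_1)\leqslant\|Z_{12}\|_1\leqslant\sqrt{\Tr Z_{11}\Tr Z_{22}} .
\end{equation}

\begin{lem}\label{lem:dil}
Let $\zeta$ and $\zeta'$ be obtained from $\cX$ by multiplication by constant real matrices. Then $\Gamma(t):=\Im\bE(\zeta(s)\zeta'(s+t)^\rT)$ does not depend on $s$, and
\[
 \int_0^\infty\re^{-t/\tau}\|\Gamma(t)\|_1\rd t\leqslant\frac{2\tau}{\sqrt3}\|\zeta\|_\tau\|\zeta'\|_\tau .
\]
\end{lem}

\begin{proof}
The first claim follows from $\re^{s\cA}\Theta\re^{s\cA^\rT}=\Theta$. Put $g:=\bE(\zeta^\rT\zeta)$ and $h:=\bE(\zeta'^\rT\zeta')$. Taking $s=t/2$ and using (\ref{block}) gives
\[
 \re^{-t/\tau}\|\Gamma(t)\|_1\leqslant
 \sqrt{\re^{-t/(2\tau)}g(t/2)}\,\sqrt{\re^{-3t/(2\tau)}h(3t/2)} .
\]
The squares of the two factors have the integrals $2\tau\|\zeta\|_\tau^2$ and $\frac{2\tau}3\|\zeta'\|_\tau^2$. The Cauchy--Schwarz inequality completes the proof.
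\end{proof}

The following theorem employs two constants, which do not depend on the observer, and the mean square of the force:
\[
 \chi:=\|K^{1/2}P_1\Theta_1^{-1}K^{-1/2}\|_\infty,\qquad
 c:=2+\frac{2\chi}{\sqrt3},\qquad
 r:=\tau^2\|K^{1/2}B\eta\|_\tau^2 .
\]

\begin{thm}\label{th:gen}
For any plant with $K\succ0$ and any $\tau$-admissible observer,
\begin{align}
 \|K^{1/2}(\cP_{11}-P_1)K^{1/2}\|_1&\leqslant2cr,\label{back}\\
 \|E\|_\tau^2&\geqslant\cZ_0-c(c+2)\|S_1K^{-1/2}\|_\infty^2\,r.\label{err}
\end{align}
Consequently,
\begin{equation}\label{lamgen}
 \lambda_*\leqslant c(c+2)\tau^2\|S_1K^{-1/2}\|_\infty^2\|K^{1/2}B\Pi^{-1/2}\|_\infty^2 .
\end{equation}
\end{thm}

\begin{proof}
After replacing $X$ with $K^{1/2}X$, we may assume that $K=I$. Then $\re^{tA}$ is orthogonal. By (\ref{plant}),
\[
 X(t)=\re^{tA}X_0+D(t),\qquad D(t):=\int_0^t\re^{sA}B\eta(t-s)\rd s .
\]
Minkowski's inequality, followed by Young's inequality for convolution with $\re^{-s/(2\tau)}$, gives $\|D\|_\tau\leqslant2\tau\|B\eta\|_\tau=2\sqrt r$.

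Let $\zeta$ be the product of a constant real matrix and $\xi$. Write $\zeta(t)=Y(t)X_0+Y'(t)\xi_0$. By (\ref{init}),
\[
 \bE(X\zeta^\rT)=\re^{tA}(\Sigma_1+i\Theta_1)Y^\rT+\bE(D\zeta^\rT).
\]
The left-hand side is real, because $X$ and $\xi$ commute at equal times. Taking imaginary parts, with $\Gamma(s):=\Im\bE(B\eta(0)\zeta(s)^\rT)$, we find
\[
 Y(t)^\rT=-\Theta_1^{-1}\int_0^t\re^{(s-t)A}\Gamma(s)\rd s
 =-\int_0^t\re^{(t-s)A^\rT}\Theta_1^{-1}\Gamma(s)\rd s .
\]
Substitute this into the real part and average over time:
\[
 \bE_\tau(X\zeta^\rT)=\Re\bE_\tau(D\zeta^\rT)-\int_0^\infty\re^{-s/\tau}\re^{sA}P_1\Theta_1^{-1}\Gamma(s)\rd s .
\]
By (\ref{block}) and Lemma~\ref{lem:dil},
\begin{equation}\label{cross}
 \|\bE_\tau(X\zeta^\rT)\|_1\leqslant c\sqrt r\,\|\zeta\|_\tau .
\end{equation}

As in \cite[Section 5]{VP18}, averaging the time derivative of $XX^\rT$ gives a Lyapunov equation, whose solution is
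\[
 \cP_{11}-P_1=\int_0^\infty\re^{-t/\tau}\re^{tA}\Upsilon\re^{tA^\rT}\rd t,\qquad
 \Upsilon:=\bE_\tau(X\eta^\rT B^\rT+B\eta X^\rT).
\]
By (\ref{cross}) with $\zeta=B\eta$, we have $\|\Upsilon\|_1\leqslant2cr/\tau$. This proves (\ref{back}). Now use (\ref{back}), and (\ref{cross}) with $\zeta=S_1^\rT S_2\xi$, to obtain
\[
 \|E\|_\tau^2\geqslant\cZ_0-2cr\|S_1\|_\infty^2-2c\sqrt r\,\|S_1\|_\infty\|S_2\xi\|_\tau+\|S_2\xi\|_\tau^2 .
\]
Minimization over the number $\|S_2\xi\|_\tau$ gives (\ref{err}). Finally, (\ref{lamgen}) follows from $r\leqslant\tau^2\|K^{1/2}B\Pi^{-1/2}\|_\infty^2\bE_\tau(\eta^\rT\Pi\eta)$.
\end{proof}

For weak forces, (\ref{back}) replaces the order $\sqrt r$ of the force-based bound in \cite[Section 5]{VP18} with the order $r$, and it needs no small-gain condition. The existence of a critical penalty depends on the uncertainty relation in (\ref{init}), as the next example shows.

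\medskip\noindent{\bf Example 1.}
Treat the variables as classical, so that $\xi_0=0$ is allowed, and suppose $A\Sigma_1+\Sigma_1A^\rT=0$. Take $\Theta_2=\Theta_1$, $M=K$, $L^\rT=\eps B^{-1}$ and $S_2=S_1/(2\eps\tau)$. As $\eps\to0$, the penalty tends to zero and $E(t)\to(1-\frac t{2\tau})S_1\re^{tA}X_0$. The cost therefore tends to $\cZ_0/2$, however large $\lambda$ is.\hfill$\blacktriangle$

\section{Commutator kernels for a thermal plant}\label{sec:ker}

From now on, except in Corollary~\ref{cor:multi}, the plant has one mode and
\begin{equation}\label{thermal}
 \Theta_1=\frac12\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
 K=\omega I_2,\quad \Sigma_1=\sigma I_2,\quad
 S_1=\frac{I_2}{\sqrt2},\quad \Pi=\frac{\tau^2}2I_2,
\end{equation}
with $\omega>0$ and $\sigma\geqslant\frac12$. These are the second moments of a thermal state with $\sigma-\frac12$ quanta on average. Here $\cZ_0=\sigma$ and $\chi=2\sigma$. A change of the time unit lets us take $\tau=1$.

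Let $e_1,e_2$ be the standard basis of $\mathbb C^2$, and put $b:=e_2/\sqrt\lambda$. We pass to the rotating complex amplitudes
\[
 a:=\re^{i\omega t}\frac{X_1+iX_2}{\sqrt2},\qquad
 y:=\re^{i\omega t}\begin{bmatrix}E_1+iE_2\\ \sqrt{\lambda/2}\,(\eta_2-i\eta_1)\end{bmatrix}.
\]
They satisfy
\begin{equation}\label{ay}
 \dot a=b^\rT y,\qquad [a,a^\dagger]=1,\qquad [y,a^\dagger]=e_1,\qquad
 \cZ=\frac12\sum_{j=1}^2\bE_\tau(y_jy_j^\dagger+y_j^\dagger y_j).
\end{equation}

We first single out a class of observers. An \emph{amplitude system} of size $N$ is a pair $(J,F)$ of matrices of order $N$, where $J$ is diagonal with entries $\pm1$,
\[
 FJ+JF^*=0,
\]
and the spectrum of $F$ lies in the strip $|\Re z|<\frac12$. Let $\iota$ be the first standard basis vector of $\mathbb C^N$. A \emph{realization} is an amplitude system together with a matrix $C\in\mathbb C^{2\times N}$ such that
\begin{equation}\label{real}
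 J\iota=\iota,\qquad C\iota=e_1,\qquad \iota^\rT F=b^\rT C .
\end{equation}

Every realization defines an observer of order $2(N-1)$. Indeed, let $x_1$ be the annihilation operator of the plant. For $j\geqslant2$, let $x_j$ be the annihilation or the creation operator of a new mode, according as $J_{jj}=1$ or $-1$, and start these modes in the vacuum. The matrix $J(\omega I+iF)$ is Hermitian, and its $(1,1)$ entry is $\omega$ because $F_{11}=b^\rT e_1=0$. Hence $x^\dagger J(\omega I+iF)x$ is a plant-observer Hamiltonian, up to an additive constant. It generates $\dot x=(F-i\omega I)x$, so the observer is admissible. Choose $S_2$ so that $E_1+iE_2=e_1^\rT Cx$. Then $y(t)=C\re^{tF}x(0)$, and
\begin{equation}\label{ZPQ}
 \cZ=\Tr(CPC^*)=\Tr(Q\Sigma),\qquad \Sigma:=\diag(\sigma,\tfrac12I_{N-1}),
\end{equation}
where the Gramians $P$ and $Q$ solve
\begin{equation}\label{ALE}
 FP+PF^*-P+\Sigma=0,\qquad F^*Q+QF-Q+C^*C=0 .
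\end{equation}

To compare realizations with arbitrary observers, we use the Hilbert space $\mathfrak H:=L^2(\mathbb R_+,\re^{-t}\rd t;\mathbb C^2)$. Integral kernels are taken with respect to the measure $\re^{-t}\rd t$. The shifts $(U_h\phi)(t):=\phi(t+h)$ form a strongly continuous semigroup on $\mathfrak H$ with generator $\rd/\rd t$. Let $\cT$ be the real linear space of finite-rank self-adjoint operators $T$ with $U_hTU_h^*=T$ for all $h\geqslant0$. This condition says that the kernel of $T$ is unchanged when both its arguments are increased by $h$.

For $T\in\cT$, we have $\operatorname{ran}T\subseteq U_h\operatorname{ran}T$, and equality holds by counting dimensions. Hence $\operatorname{ran}T$ is invariant under differentiation. It therefore consists of exponential polynomials, whose exponents have real parts below $\frac12$. The kernel of $T$ thus has the form $k(t-s)$ with $k$ smooth. We associate with $T$ an exponential polynomial $v\in\mathfrak H$ and a number $\Phi(T)$:
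\begin{equation}\label{Phi}
 v(t):=e_1-\int_0^tk(s)b\,\rd s,\qquad
 \Phi(T):=\sigma\|v\|^2+\tfrac12\|T-vv^*\|_1 .
\end{equation}

\begin{lem}\label{lem:ker}
(a) For every observer of order $\nu$, there is $T\in\cT$ of rank at most $\nu+2$ with $\Phi(T)\leqslant\cZ$.

(b) Let $T\in\cT$, and write $T-vv^*=\sum_{j=2}^NJ_{jj}\phi_j\phi_j^*$ with orthogonal nonzero $\phi_j$ and $J_{jj}=\pm1$. Then there is a realization with $C\re^{tF}=[v\ \phi_2\ \ldots\ \phi_N](t)$. Its cost is $\Phi(T)$. If $k$ is real, the realization can be chosen real.
\end{lem}

\begin{proof}
(a) The commutator $[y(t),y(s)^\dagger]=k(t-s)$ depends only on $t-s$. It defines an operator $T\in\cT$ of rank at most $\nu+2$. By (\ref{ay}), the function $[y(t),a(0)^\dagger]=[y(0),a(-t)^\dagger]$ has the initial value $e_1$ and the derivative $-k(t)b$, so it equals $v(t)$. Hence
\[
 y(t)=v(t)a(0)+y^\circ(t),
\]
where $y^\circ$ is linear in $a(0)^\dagger$ and $\xi_0$. Since $\bE(a(0)^2)=0$ and $\bE(a(0)\xi_0)=0$, the cross terms in the cost vanish. Thus
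\[
 \cZ=\sigma\|v\|^2+\tfrac12\Tr(T_++T_-),
\]
where $T_\pm\succcurlyeq0$ have kernels with the entries $\bE(y_j^\circ(t)y_l^\circ(s)^\dagger)$ and $\bE(y_l^\circ(s)^\dagger y_j^\circ(t))$. The claim follows from $T_+-T_-=T-vv^*$.

(b) Put $W:=[\phi_2\ \ldots\ \phi_N]$, $J_2:=\diag(J_{22},\ldots,J_{NN})$ and $\ell:=b^\rT W(0)$. Then
\[
 k(t-s)=v(t)v(s)^*+W(t)J_2W(s)^* .
\]
Since $v(0)^*b=0$, we have $\dot v=-k(t)b=-WJ_2\ell^*$. Applying $\partial_t+\partial_s$ to the kernel now gives the operator identity
\[
 (\dot W-v\ell)J_2W^*+WJ_2(\dot W-v\ell)^*=0 .
\]
The operator $W:\mathbb C^{N-1}\to\mathfrak H$ is injective, so $W^*$ is onto. Hence $\dot W-v\ell=WF_2$ for a matrix $F_2$, and $F_2J_2+J_2F_2^*=0$. Set
\[
 J:=\diag(1,J_2),\qquad F:=\begin{bmatrix}0&\ell\\-J_2\ell^*&F_2\end{bmatrix},\qquad C:=[e_1\ \ W(0)] .
\]
Then $FJ+JF^*=0$, the relations (\ref{real}) hold, and $[v\ W](t)=C\re^{tF}$.

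To check the spectrum, suppose $Fp=zp$ with $\Re z\geqslant\frac12$. The function $[v\ W]p=\re^{zt}Cp$ belongs to $\mathfrak H$, so $Cp=0$. Then $zp_1=b^\rT Cp=0$, and the injectivity of $W$ gives $p=0$. The spectrum is symmetric about the imaginary axis, so it lies in the required strip.

By (\ref{ZPQ}), the cost is $\sigma\|v\|^2+\frac12\sum_j\|\phi_j\|^2=\Phi(T)$. If $k$ is real, so is $v$, and the $\phi_j$ can be chosen real.
\end{proof}

\begin{lem}\label{lem:ex}
The number $\cZ_\infty$ equals $\inf_{\cT}\Phi$, and also equals the infimum of the cost over real realizations. If $\cZ_\nu=\cZ_\infty$ for some finite $\nu$, then $\Phi$ attains its infimum at an operator with a real kernel.
\end{lem}

\begin{proof}
Lemma~\ref{lem:ker} gives $\cZ_\infty=\inf_\cT\Phi$. The map $T\mapsto v$ is affine, and
\[
 \Phi(T)=(\sigma-\tfrac12)\|v\|^2+\tfrac12\Tr T
 +\sup_{0\preccurlyeq Y\preccurlyeq I}\big(\langle v,Yv\rangle-\Tr(YT)\big).
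\]
Hence $\Phi$ is convex. It is unchanged when $k$ is conjugated, so replacing $k$ with its entrywise real part does not increase it. This proves the first assertion.

If $\cZ_\nu=\cZ_\infty$, there are $T_j\in\cT$ of rank at most $\nu+2$ with $\Phi(T_j)\to\cZ_\infty$. The norms $\|v_j\|$ and $\|T_j\|_1$ are bounded. Along a subsequence, $T_j$ converges weakly in the Hilbert--Schmidt class to some $T$. Self-adjointness and shift invariance pass to the limit. So does the rank bound, which is expressed by the vanishing of determinants of matrix elements. Thus $T\in\cT$.

On $\cT$, the squared Hilbert--Schmidt norm is $\frac12\int_{\mathbb R}\re^{-|s|}\Tr(k(s)^*k(s))\rd s$. Hence $k_j\to k$ weakly in this weighted space, and $v_j(t)\to v(t)$ for every $t$ by (\ref{Phi}). Being bounded in $\mathfrak H$, the $v_j$ converge weakly to $v$. It follows that $T_j-v_jv_j^*\to T-vv^*$ in the weak operator topology. Both norms in (\ref{Phi}) are lower semicontinuous for these convergences, so $\Phi(T)=\cZ_\infty$. Finally, take the real part of $k$.
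\end{proof}

\section{Enlargement of a stationary observer}\label{sec:enl}

Consider a real amplitude system with a diagonal initial matrix $\Sigma\succcurlyeq\frac12I$ and the Gramian $P$ from (\ref{ALE}). We identify a real row vector $m$ with the process $m\re^{tF}x(0)$ and write
\[
 \dot m:=mF,\qquad \{m,u\}:=mJu^\rT,\qquad |m|_0^2:=m\Sigma m^\rT,\qquad \|m\|^2:=mPm^\rT .
\]
The commutator form $\{\cdot,\cdot\}$ is symmetric, and $\{\dot m,u\}=-\{m,\dot u\}$. In particular, $\{m,\dot m\}=0$. By (\ref{ALE}),
\begin{equation}\label{parts}
 \|m\|^2-2mP\dot m^\rT=|m|_0^2,\qquad \|m-\dot m\|^2=|m|_0^2+\|\dot m\|^2 .
\end{equation}
For $\beta\geqslant0$, define
\[
 \cF_\beta(m,u):=(\lambda+\beta)|m|_0^2+\lambda\|\dot m\|^2+\|u\|^2 .
\]
This form will arise both as the cost of an observer and as a second variation of the cost.

In a real realization, the plant amplitude, the force and the error are the rows $a:=\iota^\rT$, $f:=\dot a=b^\rT C$ and $\mathsf e:=e_1^\rT C$. Thus $\cZ=\|\mathsf e\|^2+\lambda\|f\|^2$. With $v(t)=C\re^{tF}\iota$, put
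\[
 \varrho:=\|\mathsf e\|^2>0,\qquad V:=Q_{11}=\|v\|^2,\qquad
 \vartheta:=\mathsf e(I-F)^{-1},\qquad \mu:=\vartheta\iota .
\]
If $e_1$ is regarded as a constant function in $\mathfrak H$, then $\mu=\langle e_1,v\rangle$. Hence
\begin{equation}\label{var}
 V-\mu^2=\|v-\mu e_1\|^2\geqslant0 .
\end{equation}

\begin{lem}\label{lem:id}
For any real realization and $\alpha\in\mathbb R$, the rows $m_\alpha:=\vartheta-\alpha a$ and $u_\alpha:=\lambda f+\alpha\dot\vartheta$ satisfy
\begin{align*}
 \{m_\alpha,u_\alpha\}&=(\lambda+\alpha^2)(1-\mu),\\
 \cF_{\alpha^2}(m_\alpha,u_\alpha)&=(\lambda+\alpha^2)\big(\cZ+\sigma\alpha^2-2\sigma\alpha\mu\big).
\end{align*}
\end{lem}

\begin{proof}
We have $\mathsf e=\vartheta-\dot\vartheta$, $\{\mathsf e,a\}=1$ and $\{\vartheta,a\}=\mu$. Hence $\{\vartheta,f\}=-\{\dot\vartheta,a\}=1-\mu$. Since $\{a,f\}=\{\vartheta,\dot\vartheta\}=0$, the first identity follows. Next,
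\begin{align*}
 \lambda\|\dot m_\alpha\|^2+\|u_\alpha\|^2&=(\lambda+\alpha^2)(\|\dot\vartheta\|^2+\lambda\|f\|^2),\\
 |m_\alpha|_0^2&=|\vartheta|_0^2+\sigma\alpha^2-2\sigma\alpha\mu .
\end{align*}
The second identity follows, because $|\vartheta|_0^2+\|\dot\vartheta\|^2=\|\mathsf e\|^2$ by (\ref{parts}).
\end{proof}

The real realizations with a given $J$ form an open subset of an affine space, on which the cost is smooth. We call a critical point of the cost on this set \emph{stationary}.

\begin{lem}\label{lem:enl}
Let $(J,F,C)$ be a stationary real realization of size $N$. Suppose that deleting the first row and column of $Q$ leaves a positive definite matrix. (Both conditions are void if $N=1$.) Let $(J',F')$ be a real amplitude system of size $N'$ with initial matrix $\frac12I$. If it has rows $m,u$ such that
\begin{equation}\label{test}
 \cF_V(m,u)<2\varrho\,|\{m,u\}|,
\end{equation}
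then some realization of size $N+N'$ has a strictly smaller cost. Here $V$ and $\varrho$ belong to $(J,F,C)$, while the forms are evaluated in $(J',F')$.
\end{lem}

\begin{proof}
\emph{Step 1: a consequence of stationarity.} All entries of $\mathsf e$ except the first are free. Varying them shows that $\mathsf eP$ is a multiple of $\iota^\rT$. Multiplication by $\mathsf e^\rT$ identifies the factor:
\begin{equation}\label{st1}
 PC^\rT e_1=\varrho\iota .
\end{equation}
For any antisymmetric $Y$, the variation $\delta F=YJ$, $\delta C=\lambda b\iota^\rT\delta F$ preserves all constraints. It gives
\[
 \delta\cZ=2\Tr(PQ\,\delta F+PC^\rT\delta C)=2\Tr(\Omega Y),\qquad
 \Omega:=JP(Q+\lambda C^\rT b\iota^\rT).
\]
Hence $\Omega$ is symmetric. This is the counterpart of the conditions in \cite[Section 7]{VP18}.

By the assumption on $Q$, there are unique $w\in\mathbb R^N$, $q\in\mathbb R$, $G_0\in\mathbb R^{N\times2}$ and $\theta\in\mathbb R^2$ with
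\begin{equation}\label{aux}
 \iota^\rT w=1,\qquad Qw=q\iota,\qquad \iota^\rT G_0=b^\rT,\qquad C^\rT+QG_0=\iota\theta^\rT .
\end{equation}
The number $q$ is a Schur complement of $Q$, so $0\leqslant q\leqslant V$. Multiplying the last equation by $w^\rT$ gives $\theta=Cw+qb$. By (\ref{ALE}) and (\ref{real}), $|Cw|^2=q-2q\,b^\rT Cw$. Therefore
\begin{equation}\label{theta}
 |\theta|^2=q(\lambda+q)/\lambda .
\end{equation}

Put $\gamma:=G_0^\rT JP\iota$. Since $I_2=e_1e_1^\rT+\lambda b\iota^\rT G_0$, equations (\ref{st1}) and (\ref{aux}) give
\[
 \gamma\theta^\rT=G_0^\rT JP(C^\rT+QG_0)=\varrho\,be_1^\rT+G_0^\rT\Omega G_0 .
\]
Comparing the antisymmetric parts, we obtain $|\det[\gamma\ \theta]|=\varrho/\sqrt\lambda>0$. In particular, $\theta\ne0$ and $q>0$. If $\theta_\perp$ is a unit vector orthogonal to $\theta$, then
\begin{equation}\label{key}
 |\theta_\perp^\rT\gamma|=\frac{\varrho}{\sqrt{q(\lambda+q)}} .
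\end{equation}

\emph{Step 2: the second variation.} Let $G\in\mathbb R^{N\times N'}$ and $H\in\mathbb R^{2\times N'}$ satisfy $\iota^\rT G=b^\rT H$. For small $\eps$, the matrices
\[
 \diag(J,J'),\qquad
 \begin{bmatrix}F&\eps G\\-\eps J'G^\rT J&F'\end{bmatrix},\qquad
 [C\ \ \eps H]
\]
form a realization. Its observability Gramian is
\[
 \begin{bmatrix}Q+\eps^2Q_1&\eps\Psi\\ \eps\Psi^\rT&\eps^2Q_2\end{bmatrix}+O(\eps^3),
\]
where $\Psi$, $Q_1$, $Q_2$ are the unique solutions of
\begin{align}
 F^\rT\Psi+\Psi F'-\Psi+QG+C^\rT H&=0,\label{syl}\\
 F^\rT Q_1+Q_1F-Q_1-\Psi J'G^\rT J-JGJ'\Psi^\rT&=0,\nonumber\\
 F'^\rT Q_2+Q_2F'-Q_2+H^\rT H+\Psi^\rT G+G^\rT\Psi&=0.\nonumber
\end{align}
Let $P'$ be the controllability Gramian of the added system. By the duality in (\ref{ZPQ}), the new cost is $\cZ+\eps^2(d_1+d_2)+O(\eps^3)$, where
\[
 d_1=-2\Tr(P\Psi J'G^\rT J),\qquad d_2=\Tr\big(P'(H^\rT H+2\Psi^\rT G)\big).
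\]

\emph{Step 3: the choice of coupling.} Put $\tilde m:=\sqrt{q(\lambda+q)}\,m$ and
\[
 \tilde H:=\theta\Big(\frac{\tilde m}q-\frac{\tilde mF'}{|\theta|^2}\Big)+\theta_\perp u,\qquad
 H:=\tilde H-b\tilde m,\qquad
 G:=G_0\tilde H-\frac1\lambda w\tilde m .
\]
Then $\iota^\rT G=b^\rT H$. Since $F^\rT\iota=C^\rT b$, substituting $\Psi=\iota\tilde m$ into the left-hand side of (\ref{syl}) gives
\[
 \iota\big(\theta^\rT\tilde H+\tilde mF'-(1+q/\lambda)\tilde m\big).
\]
This vanishes by (\ref{theta}), so $\Psi=\iota\tilde m$. Using (\ref{theta}) and (\ref{parts}), we find
\begin{align*}
 d_2&=\Tr(\tilde HP'\tilde H^\rT)-\frac1\lambda\|\tilde m\|^2\\
 &=\frac1q\big(\|\tilde m\|^2-2\tilde mP'(\tilde mF')^\rT\big)+\frac{\|\tilde mF'\|^2}{|\theta|^2}+\|u\|^2
 =\cF_q(m,u).
\end{align*}
By (\ref{key}) and $\{m,\dot m\}=0$,
\[
 d_1=-2\tilde mJ'\Big(\tilde H^\rT\gamma-\frac1\lambda\tilde m^\rT w^\rT JP\iota\Big)
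 =\pm2\varrho\{m,u\}+c_0\{m,m\},
\]
where the sign and the constant $c_0$ do not depend on the added system.

Replacing $J'$ with $-J'$ preserves the definition of an amplitude system and leaves $d_2$ unchanged. We can therefore arrange that $c_0\{m,m\}\leqslant0$. We then choose the sign of $u$ so that the first term of $d_1$ is $-2\varrho|\{m,u\}|$. Since $q\leqslant V$, condition (\ref{test}) gives $d_1+d_2<0$.
\end{proof}

\section{Critical penalty for a thermal plant}\label{sec:crit}

\begin{thm}\label{th:crit}
For the data (\ref{thermal}), with any $\omega,\tau>0$ and $\sigma\geqslant\frac12$,
\begin{equation}\label{low}
 \cZ_\infty\geqslant\sigma-\sigma\max\Big(0,\,1-\frac{\sqrt{3\lambda}}{4\sigma}\Big)^2 .
\end{equation}
If $\lambda<\frac{16}3\sigma^2-\frac89$, then $\cZ_4<\sigma$. Consequently,
\[
 \frac{16}3\sigma^2-\frac89\leqslant\lambda_*\leqslant\frac{16}3\sigma^2 .
\]
\end{thm}

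\begin{proof}
By Lemma~\ref{lem:ex}, it suffices to prove the lower bound for real realizations. For any rows $m,u$,
\[
 \{m,u\}=\int_0^\infty\re^{-t}\{(m-\dot m)\re^{3tF/2},\,u\re^{tF/2}\}\rd t .
\]
Since $\Sigma\succcurlyeq\frac12I$, any two rows satisfy $|\{m',u'\}|\leqslant2|m'|_0|u'|_0$. Apply this to the integrand and use the Cauchy--Schwarz inequality as in Lemma~\ref{lem:dil}. This gives $|\{m,u\}|\leqslant\frac4{\sqrt3}\|m-\dot m\|\|u\|$. Hence, by (\ref{parts}),
\[
 \cF_\beta(m,u)\geqslant\lambda\|m-\dot m\|^2+\|u\|^2\geqslant\frac{\sqrt{3\lambda}}2|\{m,u\}| .
\]
Lemma~\ref{lem:id} with $\alpha=\mu$ now yields
\[
 \cZ\geqslant\sigma\mu^2+\frac{\sqrt{3\lambda}}2|1-\mu| .
\]
Minimization over $\mu$ gives (\ref{low}).

For the second assertion, apply Lemma~\ref{lem:enl} to the zero estimate. It has $N=1$, $F=0$ and $C=e_1$, so that $V=1$ and $\varrho=\sigma$. Take
\[
 J'=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
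 F'=\frac14\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
 m=[1\ \ 1],\qquad u=3\sigma[1\ \ {-1}] .
\]
Then $\dot m=m/4$ and $\dot u=-u/4$. Hence $|m|_0^2=1$, $\|\dot m\|^2=\frac18$, $\|u\|^2=6\sigma^2$ and $\{m,u\}=6\sigma$. Therefore
\[
 \cF_1(m,u)-2\sigma|\{m,u\}|=\tfrac98\lambda+1-6\sigma^2,
\]
which is negative in the stated range. The resulting realization has size $3$, so the observer has order $4$.
\end{proof}

The observer in this proof is a weakly coupled two-mode parametric amplifier. In the original time unit its growth rate is $\frac1{4\tau}$, while admissibility allows any rate below $\frac1{2\tau}$.

For the data (\ref{thermal}), the right-hand side of (\ref{lamgen}) is $c(c+2)=\frac43\chi^2+O(\chi)$, and Theorem~\ref{th:crit} gives $\lambda_*\geqslant\frac43\chi^2-\frac89$. Hence the leading coefficient $\frac43$ in (\ref{err}) and (\ref{lamgen}) cannot be reduced. The next example tests the bound (\ref{back}).

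\medskip\noindent{\bf Example 2.}
Take a realization with $J=\diag(1,-1)$ and $F=\eps\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then
\[
 \|a\|^2-\sigma=\frac{(2\sigma+1)\eps^2}{1-4\eps^2},\qquad \|f\|^2=\frac{\eps^2}2+O(\eps^4).
\]
We have $\Tr(K(\cP_{11}-P_1))=2\omega(\|a\|^2-\sigma)$ and $r=2\omega\|f\|^2$. As $\eps\to0$, the ratio of these two quantities tends to $2\chi+2>c$. Thus the power of $r$ in (\ref{back}) is exact, and the constant cannot be halved.\hfill$\blacktriangle$

\medskip\noindent{\bf Example 3.}
The observers with autonomous error dynamics in \cite[Section 9]{VP18} have $\Theta_2=\Theta_1$, $S_2=S_1$, $M=K$ and $L=L^\rT$. The vector $X-\xi$ then evolves with the traceless matrix $2\Theta_1(K-L)$, so its real second-moment matrix has a constant determinant. For the data (\ref{thermal}), Minkowski's determinant inequality gives
\[
 \bE(E^\rT E)\geqslant\sqrt{\det(\Sigma_1+\Sigma_2)}\geqslant\sigma+\tfrac12
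\]
at all times. For this plant, that class never reaches the cost $\sigma$ of the zero estimate.\hfill$\blacktriangle$

\section{Absence of optimal observers of finite order}\label{sec:inf}

\begin{thm}\label{th:inf}
Consider the data (\ref{thermal}) with any $\omega,\tau>0$ and $\sigma>\frac34$. If $0<\lambda<\lambda_*$, then
\[
 \cZ_\nu>\cZ_\infty\qquad\text{for every finite }\nu .
\]
In particular, this holds whenever $0<\lambda<\frac{16}3\sigma^2-\frac89$.
\end{thm}

\begin{proof}
Suppose $\cZ_\nu=\cZ_\infty$. By Lemma~\ref{lem:ex}, $\Phi$ has a minimizer $T$ with a real kernel $k$. Let $(J,F,C)$ be its real realization from Lemma~\ref{lem:ker}(b). Its cost is $\cZ=\cZ_\infty<\sigma$. Put
\[
 \cN:=\cZ-\sigma V=\frac12\sum_{j=2}^N\|\phi_j\|^2 .
\]
We bound $2\varrho(1-\mu)$ from above and from below.

\emph{Step 1: appending a copy of the system.} The realization is optimal, hence stationary. The submatrix of $Q$ in Lemma~\ref{lem:enl} is the Gram matrix of the $\phi_j$, which is positive definite. By optimality, (\ref{test}) fails for every added system.

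Take $(J',F')=(J,F)$, with all modes in the vacuum. This is the same realization with $\sigma$ replaced by $\frac12$. Its cost is $\cN+V/2$, and $\vartheta$ and $\mu$ are unchanged. By (\ref{var}), we can choose $\alpha=\pm\sqrt V$ so that $\alpha\mu\geqslant\mu^2$. In the copy, Lemma~\ref{lem:id} gives
\[
 \{m_\alpha,u_\alpha\}=(\lambda+V)(1-\mu),\qquad
 \cF_V(m_\alpha,u_\alpha)=(\lambda+V)(\cN+V-\alpha\mu).
\]
The failure of (\ref{test}) therefore implies
\begin{equation}\label{up}
 2\varrho|1-\mu|\leqslant\cN+V-\mu^2 .
\end{equation}

\emph{Step 2: rescaling the kernel.} For small $\eps>0$, let $T_\eps\in\cT$ have the kernel
\[
 k_\eps:=\Delta k\Delta+2\eps\mu^2e_1e_1^\rT,\qquad
 \Delta:=\diag\big(1+\eps(1-2\mu),\,1-\eps\big).
\]
By (\ref{Phi}),
\[
 v_\eps=e_1+(1-\eps)\Delta(v-e_1)=\Delta\big(v-\eps(v-2\mu e_1)\big)+O(\eps^2).
\]
Consequently, in the trace norm,
\[
 T_\eps-v_\eps v_\eps^*=\Delta(T-vv^*)\Delta+2\eps(v-\mu e_1)(v-\mu e_1)^*+O(\eps^2).
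\]
The triangle inequality and (\ref{var}) give
\begin{align*}
 \Phi(T_\eps)\leqslant{}&\sigma\|\Delta v\|^2+\frac12\sum_j\|\Delta\phi_j\|^2\\
 &-2\eps\sigma(V-2\mu^2)+\eps(V-\mu^2)+O(\eps^2).
\end{align*}
The first two terms on the right add up to
\[
 \Tr(\Delta CPC^\rT\Delta)=(1+\eps(1-2\mu))^2\varrho+(1-\eps)^2(\cZ-\varrho).
\]
Substituting $\cZ=\cN+\sigma V$, we obtain
\[
 \Phi(T_\eps)\leqslant\cZ+\eps\big(4\varrho(1-\mu)-2\cN-(4\sigma-1)(V-\mu^2)\big)+O(\eps^2).
\]
Since $T$ is a minimizer,
\begin{equation}\label{down}
 2\varrho(1-\mu)\geqslant\cN+(2\sigma-\tfrac12)(V-\mu^2).
\end{equation}

\emph{Step 3: the contradiction.} By (\ref{up}) and (\ref{down}), $(2\sigma-\frac32)(V-\mu^2)\leqslant0$. As $\sigma>\frac34$, equation (\ref{var}) forces $v=\mu e_1$. Since $v$ is continuous and $v(0)=e_1$, we get $V=1$. Hence $\cZ=\sigma+\cN\geqslant\sigma$, which contradicts $\cZ<\sigma$.
\end{proof}

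The results carry over to several modes when the data respect the normal-mode decomposition of the plant.

\begin{cor}\label{cor:multi}
Let $\Theta_1$, $K$, $\Sigma_1$, $S_1$, $\Pi$ be block diagonal. Suppose their $j$th blocks are given by (\ref{thermal}) with parameters $\omega_j,\sigma_j$, except that $S_1$ is multiplied by $\sqrt{s_j}$ and $\Pi$ by $\pi_j$, where $s_j,\pi_j>0$. Then
\[
 \max_j\frac{s_j}{\pi_j}\Big(\frac{16}3\sigma_j^2-\frac89\Big)\leqslant\lambda_*\leqslant\frac{16}3\max_j\frac{s_j}{\pi_j}\sigma_j^2 .
\]
If all $\sigma_j>\frac34$ and $0<\lambda<\lambda_*$, then $\cZ_\nu>\cZ_\infty$ for every finite $\nu$.
\end{cor}

\begin{proof}
Let $\cZ_\nu^{(j)}$ refer to the $j$th mode with the data (\ref{thermal}) and the penalty $\lambda\pi_j/s_j$. An observer of order $\nu$, together with the other plant modes, is an observer of order $\nu+n-2$ for the $j$th mode. Hence $\cZ_\nu\geqslant\sum_js_j\cZ_{\nu+n-2}^{(j)}$. Using a separate observer for each mode then shows that $\cZ_\infty=\sum_js_j\cZ_\infty^{(j)}$. Thus $\lambda<\lambda_*$ exactly when at least one mode is below its own critical penalty. Theorems~\ref{th:crit} and~\ref{th:inf} complete the proof.
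\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that, for plants with positive definite energy matrices, a directly coupled observer can reduce the discounted error by at most a fixed multiple of its mean square force. The leading constant of this bound is best possible. For thermal plants with isotropic weights and more than $\frac14$ of a quantum per mode, the resulting critical penalty separates two regimes. At or above it, the zero estimate is optimal. Below it, every finite order is strictly suboptimal.

We have not found the exact value of $\lambda_*$ or the rate at which $\cZ_\nu$ approaches $\cZ_\infty$. The proof of Theorem~\ref{th:inf} does not cover $\frac12\leqslant\sigma\leqslant\frac34$ or anisotropic data. It also leaves open whether a finite order suffices within the smaller class of observers with $R\succ0$.

\end{document}
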